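# On Rolling Windows and the Near-Optimality of Certainty-Equivalence Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker chooses controls from a compact interval and observes a linear response with unknown intercept, unknown slope, and i.i.d. sub-Gaussian noise. In each period s/he runs least squares on the latest $n$ observations and acts as if the estimates were correct, departing from this only when the regression is nearly singular. We determine the accuracy of this policy for a class of decision rules that includes revenue-maximizing pricing with an interior optimal price. From any initial history, after $n^{1+o(1)}$ periods, the time-averaged squared control error is $n^{-1/2+o(1)}$ with high probability. Both the upper and the lower bound hold at every admissible parameter value. If the window grows on a fixed schedule that uses no knowledge of the problem, the $T$-period regret is $T^{1/2+o(1)}$. In the pricing problem, no policy has a smaller worst-case exponent. Thus, up to a subpolynomial factor, discarding the oldest observation generates the same amount of exploration as an optimally tuned schedule of experiments.

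**Keywords:** Dynamic control, certainty equivalence, incomplete learning, rolling window, regret.

## 1 Introduction

### 1.1 Background and overview of contribution

**Background and motivation.** A seller who does not know the demand curve can fit a line to past sales, charge the price that is best for that line, and repeat. This certainty-equivalence policy suffers from *incomplete learning*: prices can stop moving before the slope has been identified. The usual remedy is forced exploration. To attain the optimal regret, of order $\sqrt T$, one schedules experiments so that the sum of squared price deviations grows like $\sqrt T$.

Keskin and Zeevi (2018) asked how much can be achieved without such experiments. For models with one unknown parameter, they showed that a suitable limit on the estimator's memory removes incomplete learning. They left open the case of unknown intercept and slope, in which the uninformative control is the running mean of past controls and therefore moves with the data. Their policy does not carry over to that case, because it holds the control fixed within each estimation window. Their results also leave open whether limited memory can compete with forced exploration in terms of regret.

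**Overview of main results.** We answer both questions for the ordinary rolling window, with the control re-optimized in every period. We assume a linear response, a scalar control in a compact interval, i.i.d. sub-Gaussian noise, and a decision rule that is admissible in the sense of §2.2. Apart from a convention for nearly singular regressions, which is used a bounded number of times per window, every control is the certainty-equivalence control.

Our first result concerns a window of fixed length $n$. The information about the slope repeatedly rises to $n^{1/2+o(1)}$, and the average squared control error is $n^{-1/2+o(1)}$ (see Theorem 1). The square root appears nowhere in the definition of the policy. It is produced by the closed-loop dynamics.

Our second result concerns growing windows. A window of length about $t^\eta$, with $0<\eta<1$, has regret $T^{1-\eta/2+o(1)}$. A window of length about $t\exp(-(\log t)^{2/3})$ has regret $T^{1/2+o(1)}$ (see Theorem 2). For pricing, this matches the lower bound of Keskin and Zeevi (2014) up to a factor $T^{o(1)}$.

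Both results rest on an instability property of the rolling window (see Proposition 1). For the control to stay still, incoming observations must keep reproducing the effect of outgoing ones. We show that they cannot do so for long unless the window holds nearly $\sqrt n$ units of information.

**Organization of the paper.** Section 2 states the model, §3 gives examples, §4 presents the results, and §5 discusses their scope. The proofs are in the appendices.

### 1.2 Incomplete learning and related literature

Lai and Robbins (1982) showed that iterated least squares can become stuck at the boundary of the control set, and den Boer and Zwart (2014) proved a counterpart for pricing. Keskin and Zeevi (2018) exhibited interior traps. Recently, Kaji, Kandori and Yamamoto (2026) studied a Gaussian Bayesian learner with unknown intercept and slope and unlimited memory. For smooth rules satisfying a transversality condition, they proved that learning fails with probability one at almost every such parameter.

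Regret of order $\sqrt T$, up to logarithmic factors, is attained through deliberate price variation by Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Keskin and Zeevi (2016) use moving windows to track a changing demand curve, but combine them with scheduled experiments. Greedy policies are known to succeed when the problem itself supplies variation, for instance through inventory (den Boer and Zwart 2015) or covariates (Qiang and Bayati 2016, Bastani, Bayati and Khosravi 2021). Slivkins, Xu and Zuo (2025) characterize success for finite model classes. Our model has no outside source of variation.

It has long been recognized that estimators that keep adapting can produce intermittent bursts; see Anderson (1985) in adaptive control and Cho, Williams and Sargent (2002) in macroeconomics. The proposal to use limited memory in place of exploration is taken from Keskin and Zeevi (2018). Our contribution is to identify the exact exponent of the exploration that a rolling window generates, and to show that it is the optimal one.

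## 2 Problem Formulation

### 2.1 The model and preliminaries

**Observations and controls.** Controls lie in $\mathcal X=[x_{\min},x_{\max}]$, and responses are
$$y_t=\alpha+\beta x_t+\epsilon_t,\qquad t=1,2,\dots \tag{2.1}$$
Both $\alpha$ and $\beta$ are unknown. The $\epsilon_t$ are i.i.d. and sub-Gaussian, with mean zero and positive variance. We write $\mathcal F_t$ for the history through period $t$ and $\mathbb E_t$ for expectation given $\mathcal F_t$. The control $x_{t+1}$ is $\mathcal F_t$-measurable, and $\epsilon_{t+1}$ is independent of $\mathcal F_t$. Time intervals are sets of integers.

Given deterministic window lengths $w_t\le t$, let $W_t=(t-w_t,t]$. Let $\bar x_t,\bar y_t,\bar\epsilon_t$ denote averages over $W_t$. The information about the slope and the least squares estimates are
$$J_t=\sum_{s\in W_t}(x_s-\bar x_t)^2,\qquad \hat\beta_t=\frac1{J_t}\sum_{s\in W_t}(x_s-\bar x_t)y_s,\qquad \hat\alpha_t=\bar y_t-\hat\beta_t\bar x_t .$$
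Fix a measurable control function $\psi:\mathbb R^2\to\mathcal X$ and an arbitrary tolerance $\underline J>0$. The *rolling-window policy* chooses
$$x_{t+1}=\psi(\hat\alpha_t,\hat\beta_t)\qquad\text{if } J_t\ge\underline J. \tag{2.2}$$
If $J_t<\underline J$, the regression is treated as singular, and $x_{t+1}$ is an endpoint of $\mathcal X$ farthest from $\bar x_t$.

**Remark 1 (singular regressions)** This convention plays the role of the two distinct initial controls needed under unlimited memory. Suppose that $w_t=n$ is large and the convention is used $k$ times within $n/2$ periods. The $k$ window means then differ by $O(n^{-1/2})$, so the last of these windows has information at least a constant multiple of $k-1$. Hence $k$ is bounded, and these periods supply only $O(1)$ information per window.

**Performance metric.** Let $x^*=\psi(\alpha,\beta)$. The *regret* over an interval $I$ is
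$$D(I)=\sum_{t\in I}(x_t-x^*)^2 .$$

### 2.2 Incomplete learning and the uninformative slope

The fitted line passes through $(\bar x_t,\bar y_t)$. For one value of its slope, the policy simply repeats the mean control $\bar x_t$, which reveals nothing about $\beta$. We require the control to move when the fitted slope differs from that value.

**Definition (admissible control functions)** *The function $\psi$ is admissible at $(\alpha,\beta)$ if it is Lipschitz near $(\alpha,\beta)$, the point $x^*$ is interior to $\mathcal X$, and there exist $\kappa\in(0,1)$ and a Lipschitz function $\zeta$ on $\{(x,y):x\in\mathcal X,\ |y-\alpha-\beta x|\le\kappa\}$ with the following properties.*

*(A1) For $(x,y)$ in this set and $\beta'\in\mathbb R$, put $g=\beta'-\zeta(x,y)$ and $u=\psi(y-\beta'x,\beta')-x$. Then $ug\ge0$ and*
$$\kappa\min\{|g|,r\}\le|u|\le|g|/\kappa,$$
*where $r=x_{\max}-x$ if $g\ge0$, and $r=x-x_{\min}$ otherwise.*

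*(A2) The quantity $\beta-\zeta(x,\alpha+\beta x)$ is positive for $x<x^*$ and negative for $x>x^*$.*

We call $\zeta(\bar x_t,\bar y_t)$ the *uninformative slope*. It is a moving version of the uninformative estimate of Keskin and Zeevi (2018). The lower bound in (A1) is a global analogue of the transversality condition of Kaji et al. (2026). Condition (A2) says that the true slope would move the control toward $x^*$.

## 3 Illustrative Examples of the Model

**Dynamic pricing with demand learning.** Suppose that $x_{\min}>0$, $\beta<0$, $\alpha+\beta x_{\max}>0$, and $-\alpha/(2\beta)$ is interior to $\mathcal X$. Let $\psi(\alpha',\beta')$ be the largest maximizer of $x(\alpha'+\beta'x)$ over $\mathcal X$. The loss in mean revenue over $I$ is then $|\beta|D(I)$.

Take $\zeta(x,y)=-y/x$, with $\kappa$ so small that $y$ is bounded away from zero. If $g\ge y/x$, the chosen price is $x_{\max}$. Otherwise it is the projection onto $\mathcal X$ of
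$$x+\frac{xg}{2(y/x-g)}.$$
This gives (A1) for small $\kappa$. Since $\beta-\zeta(x,\alpha+\beta x)=2\beta(x-x^*)/x$, (A2) also holds.

**Controls based on an estimated sensitivity.** Let $\phi:\mathbb R\to\mathbb R$ have derivative between two positive constants. Let $\psi(\alpha',\beta')$ be the projection of $\phi(\beta')$ onto $\mathcal X$. This describes, for example, a dosage rule when the baseline response is unknown. If $\phi(\beta)$ is interior, then $\psi$ is admissible with $\zeta(x,y)=\phi^{-1}(x)$.

## 4 Learning with a Rolling Window

### 4.1 Escape from the uninformative slope

Suppose that $w_t=n$ for $t\ge n$, and that the first $n$ controls are arbitrary. Put
$$L=\log n,\qquad N=\lceil L^2\rceil,\qquad \Lambda=\lceil\exp(L^{0.65})\rceil,\qquad \nu=\lfloor n/4\rfloor .$$
Multiples of $\nu$ are called *grid points*, and the intervals $(i\nu,(i+1)\nu]$ are called *cells*. Define
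$$u_t=x_t-\bar x_{t-1},\qquad Q(I)=\sum_{t\in I}u_t^2 .$$
An interval is *$j$-quiet* if $Q$ is at most $j$ on its intersection with each cell.

**Proposition 1 (quiet periods do not last)** *Let $\psi$ be admissible, and fix $K\ge1$. For a grid point $t_0\ge(N+1)n$, let*
$$\delta=\max\{|\bar x_{t_0}-x^*|,\ \Lambda^{10}n^{-1/4}\},$$
*and let $j^*$ be the smallest power of two that is at least $L^K/\delta^2$. For all sufficiently large $n$, uniformly in $t_0$ and the history,*
$$\mathbb P\{(t_0-Nn,\,t_0+\Lambda n]\text{ is }j^*\text{-quiet}\mid\mathcal F_{t_0}\}\le\tfrac12 .$$

Information of order $\delta^{-2}$ is what is needed to detect a control error of size $\delta$. The proposition says that the policy generates this much within $n^{o(1)}$ window lengths, for errors down to $n^{-1/4+o(1)}$.

To see the idea, let $S_t$ be $J_t$ times the gap between the fitted and uninformative slopes. This is approximately a sum of contributions from the observations in the window. While the control is nearly still, $S_t$ is nearly zero, so new contributions must echo those being discarded. The proof draws three consequences.

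1. New contributions are nearly martingale increments, whereas discarded ones are known in advance. A martingale can follow a known path only at the risk of a large excursion. This bounds the total activity during a $j$-quiet period, even one that spans many windows (Lemma 7).
2. A burst with $Q\approx j$ has a chance of shifting the window mean by $j^{3/2}/n$ for a sustained time (Lemma 8).
3. Such a shift re-centers every stored observation and adds a Brownian pattern to the echo. Later shifts cannot cancel this pattern. Reproducing it in window after window violates the bound in the first step, so a much larger burst must follow (Lemma 9).

Iterating the last two steps raises the burst size to $j^*$.

### 4.2 Accuracy with a fixed window

Let $\Gamma(n)=\exp((\log n)^{2/3})$, which is $n^{o(1)}$.

**Theorem 1 (square-root law for a rolling window)** *Let $\psi$ be admissible and $p>0$. There exists $n_0$ such that the following holds for $n\ge n_0$. Suppose that $w_t=n$ for $t\ge n$, with arbitrary first $n$ controls. Let $I$ be any interval of length $\lceil n\Gamma(n)\rceil$ that begins after period $n\Gamma(n)$. Then, with probability at least $1-n^{-p}$,*
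$$\frac{1}{\Gamma(n)\sqrt n}\le\frac{D(I)}{|I|}\le\frac{\Gamma(n)}{\sqrt n}
\qquad\text{and}\qquad
\frac{\sqrt n}{\Gamma(n)}\le\max_{t\in I}J_t\le\Gamma(n)\sqrt n .$$

### 4.3 Regret with a growing window

Given integers $n_k$, let $w_1=1$ and
$$w_t=\min\{w_{t-1}+1,\ n_k\}\qquad\text{for }2^k\le t<2^{k+1},\ k\ge1. \tag{4.1}$$
Under this schedule a discarded observation is never used again.

**Theorem 2 (regret without forced exploration)** *Let $\psi$ be admissible, and use the windows (4.1).*

*(i) If $n_k=\lceil 2^k/\Gamma(2^k)\rceil$, there is a constant $C$ such that*
$$\mathbb E\,D(0,T]\le C\sqrt T\,\Gamma(T)\qquad\text{for all }T\ge1 .$$
*Moreover, $D(0,T]=T^{1/2+o(1)}$ almost surely.*

*(ii) If $n_k=\lceil2^{\eta k}\rceil$ with $0<\eta<1$, then $D(0,T]=T^{1-\eta/2+o(1)}$, almost surely and in expectation.*

**Remark 2 (optimality)** In the pricing example, the constants in the proofs are uniform over compact sets of parameters satisfying the conditions of §3. For Gaussian noise, Keskin and Zeevi (2014) show that every policy has worst-case expected regret at least $c\sqrt T$ over a parameter rectangle. The exponent in (i) is therefore the best possible.

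## 5 Concluding Remarks

**Changing environments.** Theorem 1 allows arbitrary initial controls. It therefore applies afresh after a jump to another admissible parameter value, and the policy recovers within $n^{1+o(1)}$ periods without detecting the jump. Continual drift is not covered.

**The subpolynomial factor.** Our results identify exponents. The proofs require very large $n$ and give no useful numerical guarantee at practical window lengths. We do not know whether $\Gamma$ can be replaced by a constant.

**Other models and forms of memory.** The argument uses a scalar control and the sharp edge of the window. It does not cover several controls, exponential discounting, or windows proportional to $t$.

## Appendix A: Preliminary Results

**Conventions.** Throughout, $n$ is large, and $w_t=n$ unless stated otherwise. Constants $c,C>0$ depend only on the problem and on $K$. We write $A\lesssim B$ if $A\le L^CB$. An event is *negligible* if its probability is at most $n^{-p}$ for every fixed $p$ and all large $n$. Put
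$$H=\exp(L^{0.1}),\qquad R=2^{\lceil\sqrt L\rceil}.$$
In the list $L,\ H,\ R,\ H^{\sqrt L},\ \Lambda,\ \Gamma(n),\ n$, each term eventually exceeds every fixed power of its predecessor. We omit the rounding of large quantities to integers.

Each argument concerns at most $n^2$ periods, so we may assume that $|\epsilon_t|\le L$. To see this, take the union of $\{|\epsilon_t|>L\}$ with an independent event of probability $\mathbb E[|\epsilon_t|;|\epsilon_t|>L]$. On that union, replace $\epsilon_t$ by its conditional mean, which is bounded by a constant. The path changes only on a negligible event. The new noise is i.i.d. and centered, with bounded fourth moment and variance $\sigma^2\in[c,C]$.

Define
$$G(I)=\sum_{t\in I}\epsilon_t,\qquad M(I)=\sum_{t\in I}u_t\epsilon_t,\qquad V(I)=\sum_{t\in I}|u_t|,\qquad U_t=V(t-Nn,t]+n^{-20}.$$
Let $v_t=x_{t-n}-\bar x_{t-1}$ and $d_t=\bar x_t-\bar x_{t-n}$. Then
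$$n(\bar x_t-\bar x_{t-1})=u_t-v_t,\qquad v_t=u_{t-n}-d_{t-1}. \tag{A.1}$$

We use two standard facts. First, a square-integrable martingale started at zero, with predictable quadratic variation $\langle M\rangle$, satisfies
$$\mathbb E\max|M|\le3\,\mathbb E\langle M\rangle^{1/2} \tag{A.2}$$
(Burkholder and Gundy 1970). This follows by integrating the bound $\mathbb P\{\max|M|>z\}\le\mathbb P\{\langle M\rangle>z^2\}+z^{-2}\mathbb E\min\{\langle M\rangle,z^2\}$.

Second, let $A(a,b]\ge0$ be adapted, subadditive, and nondecreasing in $b$ with increments at most $C$. Let $\tau$ be a stopping time such that $\mathbb E_tA(t,\tau]\le\bar A$ on $\{t\le\tau\}$, for all $t\ge a$. Restarting whenever $A$ exceeds $2\bar A$ and applying Markov's inequality gives
$$\mathbb P\{A(a,\tau]>N(2\bar A+C)\}\le2^{-N}. \tag{A.3}$$

**Lemma 1 (averaging)** *For $t\ge(N+1)n$:*

*(a) $|\bar x_s-\bar x_{s'}|\le CU_t/n$ for $s,s'\in[t-3n,t]$.*

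*(b) $\sum_{s\in(t-2n,t]}|v_s|\le CU_t$, and $J_t+\sum_{s\in W_t}v_s^2\lesssim Q(t-Nn,t]+n^{-20}$.*

*(c) $Q(t-Nn,t+1]\gtrsim1$.*

**Proof.** The recursion $x_s=\bar x_{s-1}+u_s$ is linear in its initial window and in the inputs $u_s$.

First take zero inputs and an initial window $z_1,\dots,z_n$. Each $z_{n+k}$ with $1\le k\le n$ is a convex combination of these values. The weight on $z_i$ is at least $1/n$ if $k\le i$. It is at least $i/n^2$ if $k>i$, through the terms $z_{n+1},\dots,z_{n+i}$. Since $\sum_i i/n^2>1/2$, the range of the window at least halves every $n$ periods. This is Doeblin's argument.

Next take a zero initial window and a single unit input. The next $n$ values are $n^{-1}(1+1/n)^{k-1}\le3/n$, and later values are averages of these. So every window mean lies in $[0,3/n]$.

Superposition from time $t-Nn$ proves (a). Part (b) follows from (a), (A.1), the identity $x_s-\bar x_t=u_s+\bar x_{s-1}-\bar x_t$, and Cauchy–Schwarz. For (c), either $J_t\ge\underline J$ and (b) applies, or $|u_{t+1}|\ge c$. ■

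The first part of the next lemma is a form of Davis's (1970) inequality with a logarithmic loss.

**Lemma 2 (martingales near a known target)** *Condition on $\mathcal F_a$. Let $\tau\in[a,a+n]$ be a stopping time, and let $F,F_t$ be constants.*

*(a) $\mathbb E\sqrt{Q(a,\tau]}\lesssim\mathbb E|M(a,\tau]-F|+n^{-20}$.*

*(b) Suppose that $Q(a,\tau]\le q$ and $1/n\le\gamma_1\le\gamma_2$. Let $E_t$ be the event that $t\le\tau$, $|M(a,t-1]-F_t|\le\gamma_2$, and $\gamma_1\le|u_t|\le\gamma_2$. Then $\sum_{t>a}\mathbb P(E_t)^2\lesssim\gamma_2\sqrt q/\gamma_1^2$.*

**Proof.** Let $\gamma=n^{-20}$ and $\Phi(z)=\int_0^{|z|}\log(1+s/\gamma)\,ds$. Then $\Phi(z)\lesssim|z|$ for $|z|\le n^2$, and $\Phi''(z)=1/(\gamma+|z|)$. Hence a centered variable $\xi$ with $|\xi|\le\bar\xi$ satisfies
$$\mathbb E\Phi(z+\xi)-\Phi(z)\ge\frac{\mathbb E\xi^2}{2(\gamma+|z|+\bar\xi)}. \tag{A.4}$$

For (a), write $Q=Q(a,\tau]$ and $Y=\gamma+\max_{t\le\tau}|M(a,t]|+L\sqrt Q$. Summing (A.4) gives $\mathbb E[Q/Y]\lesssim\mathbb E|M(a,\tau]|$. By (A.2), $\mathbb EY\lesssim\gamma+\mathbb E\sqrt Q$. The inequality $(\mathbb E\sqrt Q)^2\le\mathbb E[Q/Y]\,\mathbb EY$ now proves (a) for $F=0$. Since $M(a,\tau]$ is centered, $\mathbb E|M(a,\tau]|\le2\mathbb E|M(a,\tau]-F|$, which gives the general case.

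For (b), apply (A.4) to the difference of two independent copies of the stopped martingale. When $E_t$ occurs for both copies, the conditional increase of $\Phi$ is $\gtrsim\gamma_1^2/\gamma_2$. At other times it is nonnegative. The expected final value is $\lesssim\sqrt q$. ■

**Lemma 3 (a forced linear recursion)** *Let $Y_t=(1+k_t\epsilon_t)Y_{t-1}+f_t$ for $1\le t\le n$. Suppose that $f_t$ is adapted and $k_t\in[k_-,k_+]$ is predictable, where $0<k_+\le1/(2L)$ and $k_+\lesssim k_-$. Divide time into blocks of length $h=\lfloor(6\sigma k_+)^{-2}\rfloor$. Let $\omega_i$ be the largest absolute partial sum of $f$ from the start of block $i$. Let $Y_i^*$ be the maximum of $|Y|$ over that block and the period before it. If $|Y_0|+\sum_i\omega_i\le\lambda$ surely, then $\sum_iY_i^*\lesssim\lambda$ with probability at least $1/2$.*

**Proof.** In block $i$, which follows period $b$, write $Y_t=Y_b\Pi_t+Y_t'$, where $\Pi_t=\prod_{b<s\le t}(1+k_s\epsilon_s)$. By (A.2) and the choice of $h$,
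$$\mathbb E\max|Y'|\le\tfrac12\mathbb E\max|Y'|+\mathbb E\omega_i.$$
Thus $\mathbb E\max|Y'|\le2\mathbb E\omega_i$. In the same way, $\mathbb E_b\max\Pi\le2$.

Let $p=1-1/L$. Taylor's formula gives $\mathbb E_{t-1}(1+k_t\epsilon_t)^p\le1-ck_-^2/L$. Hence $\mathbb E_b\Pi_{b+h}^p\le1-\vartheta$ with $\vartheta\gtrsim1$. For $z_i=\mathbb E|Y_b|^p$, Jensen's inequality yields
$$z_{i+1}\le(1-\vartheta)z_i+(2\mathbb E\omega_i)^p,\qquad \mathbb E(Y_i^*)^p\le2z_i+(2\mathbb E\omega_i)^p .$$
Since $n^{1-p}=e$, Hölder's inequality gives $\sum_i(\mathbb E\omega_i)^p\le e\lambda^p$. Therefore $\mathbb E(\sum_iY_i^*)^p\lesssim\lambda^p$, and Markov's inequality finishes the proof. ■

**Lemma 4 (noise bounds)** *Outside a negligible event, for all $I=(a,b]$ in a given range of $n^2$ periods,*
$$|G(I)|\le L^3\sqrt{|I|},\qquad |M(I)|\le L^3\big(\sqrt{Q(I)}+n^{-20}\big), \tag{A.5}$$
$$\sqrt{Q(I)}\lesssim1+\max_{t\in I}|M(a,t]| . \tag{A.6}$$
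*There is also a constant $C_1\ge1$, independent of $K$, such that outside a negligible event*
$$(x_{t+1}-x^*)^2J_t\le L^{C_1} \tag{A.7}$$
*whenever $W_t$ lies in the range. The last bound requires only $n/2\le w_t\le n$.*

**Proof.** By Hoeffding's lemma, $\exp(sM-s^2L^2Q/2)$ is a supermartingale for each real $s$. Use its maximal inequality at level $\exp(L^2)$. Take a union bound over starting times and over $s=\pm2^i$ with $|i|\le40L$. Choosing $|s|$ within a factor two of $(\sqrt Q+n^{-20})^{-1}$ proves the bound on $M$. The bound on $G$ is proved in the same way.

For (A.6), take a power of two $z\ge L$ and stop when $|M(a,t]|$ exceeds $z$. By the martingale isometry, the conditional expected remaining value of $Q$ is always at most $Cz^2$. Apply (A.3) and a union bound.

Finally, apply the first argument with weights $x_s-z$, for $z$ in a grid of $\mathcal X$ of mesh $n^{-2}$. This gives $|\sum_{s\in W_t}(x_s-\bar x_t)\epsilon_s|\lesssim\sqrt{J_t}+1$. As $J_t\le Cn$, both estimation errors are $\lesssim J_t^{-1/2}$ when $J_t\ge1$. The local Lipschitz property of $\psi$ proves (A.7) when $J_t$ exceeds a large power of $L$. For smaller $J_t$, use the boundedness of $\mathcal X$. ■

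## Appendix B: Proof of Proposition 1

Shift time so that $t_0=0$, and condition on $\mathcal F_0$. We may assume that $(-Nn,0]$ is $j^*$-quiet. Let $\tau^*$ be the smaller of the following two times:

- the largest $t\le\Lambda n$ for which $(-Nn,t]$ is $j^*$-quiet;
- the first $t$ at which (A.5) fails for a subinterval of $(0,t]$.

This is a stopping time, because $u_{t+1}$ is $\mathcal F_t$-measurable. Since the noise is bounded, (A.5) holds through time $\tau^*$ with doubled constants. It suffices to prove that
$$\pi:=\mathbb P\{\tau^*=\Lambda n\}\to0 .$$

### B.1 The echo identity

Let $\mu=\beta-\zeta(\bar x_0,\alpha+\beta\bar x_0)$ and $\mu_t=\beta-\zeta(\bar x_t,\bar y_t)$. For $n\le t\le\tau^*$, Lemma 1(a) gives $|\bar x_t-\bar x_0|\lesssim\Lambda\sqrt{j^*/n}\lesssim\delta\Lambda^{-19}$, and (A.5) gives $|\bar\epsilon_t|\lesssim n^{-1/2}$. So $\mu_t$ is defined, and
$$|\mu|\le C\delta,\qquad|\mu_t-\mu|\le\delta\Lambda^{-10},\qquad\delta\sqrt{j^*}\lesssim1,\qquad j^*\lesssim\sqrt n\,\Lambda^{-20}. \tag{B.1}$$
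Define
$$Z_t=\sum_{s\in W_t}(x_s-\bar x_t)\epsilon_s,\qquad S_t=Z_t+\mu_tJ_t,\qquad X(I)=M(I)+\mu Q(I).$$
When $J_t\ge\underline J$, condition (A1) applies to $u=u_{t+1}$ with $g=S_t/J_t$. For $I\subset(0,\tau^*]$ with $|I|\le n$, we have $|X(I)|\lesssim\sqrt{Q(I)}+n^{-20}$.

For $I=(a,b]$ with $|I|\le n$, put
$$F(I)=X(I-n)-d_aG(I-n)-S_a .$$
This quantity is $\mathcal F_a$-measurable. Errors will be measured by
$$\rho(I)=\sum_{s\in I}\Big[\frac{|u_s|+|v_s|+|u_{s-n}|+|v_{s-n}|}{\sqrt n}+\delta\Lambda^{-10}(u_s^2+v_s^2)\Big].$$

**Lemma 5 (echo)** *Suppose that $1\le j\le j^*$, $Nn\le b\le\tau^*$, and $(b-Nn,b]$ is $j$-quiet. For $I=(a,b]$ with $|I|\le n$,*
$$|S_b-X(I)+F(I)|\lesssim\rho(I)+j\sqrt{|I|}/n, \tag{B.2}$$
$$|S_b-X(W_b)|+\rho(W_b)\lesssim U_b/\sqrt n+\Lambda^{-10}\sqrt j . \tag{B.3}$$
*Moreover, $|S_b|\lesssim\sqrt j$, and $|F(b,b']|\lesssim\sqrt j$ for $b\le b'\le b+n$.*

**Proof.** Direct calculation using (A.1) gives
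$$Z_s-Z_{s-1}=u_s\epsilon_s-u_{s-n}\epsilon_{s-n}+d_{s-1}\epsilon_{s-n}-(u_s-v_s)\bar\epsilon_s,$$
$$J_s-J_{s-1}=u_s^2-v_s^2-(u_s-v_s)^2/n .$$
Hence $S_b-X(I)+F(I)$ equals
$$\sum_{s\in I}(d_{s-1}-d_a)\epsilon_{s-n}-\sum_{s\in I}(u_s-v_s)\bar\epsilon_s+\mu\sum_{s\in I}\Big[d_{s-1}(u_{s-n}+v_s)-\frac{(u_s-v_s)^2}{n}\Big]$$
$$+\,(\mu_a-\mu)(J_b-J_a)+(\mu_b-\mu_a)J_b .$$
By summation by parts, the first term is $\lesssim\sqrt n\sum_{s\in I}|d_s-d_{s-1}|\le\rho(I)$. The second is $\lesssim\rho(I)$ by (A.5). Lemma 1 gives $U_b\lesssim\sqrt{nj}$ and $|\mu d_{s-1}|\lesssim n^{-1/2}$, so the third is $\lesssim\rho(I)$. So is the fourth, by (B.1). For the fifth, use $J_b\lesssim j\le\sqrt n$ and
$$|\mu_b-\mu_a|\lesssim\frac1n\sum_{s\in I}|u_s-v_s|+\frac{\sqrt{|I|}}n .$$
This proves (B.2).

With $\chi_s=\bar x_{s-1}-\bar x_b$, we have
$$S_b-X(W_b)=\sum_{s\in W_b}\chi_s\epsilon_s+\mu\sum_{s\in W_b}\chi_s(2u_s+\chi_s)+(\mu_b-\mu)J_b .$$
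Both the maximum of $|\chi|$ and its total variation are at most $CU_b/n$. Summation by parts and (B.1) therefore bound this expression as in (B.3). Lemma 1(b) bounds $\rho(W_b)$. The final assertions follow from $U_b\lesssim\sqrt{nj}$ and $|d_b|\lesssim\sqrt{j/n}$. ■

Let $\delta_0$ be half the distance from $x^*$ to the boundary of $\mathcal X$. Suppose that the hypotheses of Lemma 5 hold with $b=t$, and that the endpoint in the direction of $S_t$ is at least $\delta_0/2$ from $\bar x_t$. Then (A1) gives $|S_t|\le C(J_t+|S_t|)|u_{t+1}|$. This also holds when $J_t<\underline J$, since then $|u_{t+1}|\ge c$. By (A2), the direction of $\mu$ always has this much room. Consequently,
$$\operatorname{sgn}(\mu)S_t\lesssim j|u_{t+1}|\ \text{ always},\qquad |S_t|\lesssim j|u_{t+1}|\ \text{ if }\delta\le\delta_0 . \tag{B.4}$$

**Lemma 6 (drift)** *Let $1\le j\le j^*$ and $a\ge Nn$. On $\{a\le\tau^*\}$, let $\tau\in[a,\tau^*]$ be a stopping time such that $(a-Nn,\tau]$ is $j$-quiet. Then*
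$$|\mu|\,\mathbb E_aQ(a,\tau]\lesssim\sqrt j+n^{-1/2}\,\mathbb E_aV(a,\tau].$$

**Proof.** Fix a residue modulo $n$. Split $(a,\tau]$ into the windows $W_t$, with $t\in[a+n,\tau)$ in that residue class, and at most two further pieces of length at most $n$. Each further piece has $|X|\lesssim\sqrt j$. Apply (B.3) and (B.4) to the windows, and average over the residue. Since $V(a-Nn,a]\lesssim\sqrt{nj}$, this gives
$$\operatorname{sgn}(\mu)X(a,\tau]\lesssim\sqrt j+(j/n+n^{-1/2})V(a,\tau].$$
Take expectations, using $\mathbb E_aM(a,\tau]=0$ and $j\le\sqrt n$. ■

### B.2 The case $\delta\le\delta_0$

Define the *activity* at block length $h$ by
$$A_h(I)=\sum_i\sqrt{Q\big(I\cap(ih,(i+1)h]\big)} .$$
By Cauchy–Schwarz, $V(I)\le\sqrt h\,A_h(I)$.

**Lemma 7 (activity bound)** *Outside a negligible event, the following holds whenever $1\le j\le j^*$, $Nn\le a<b\le\tau^*$, and $(a-Nn,b]$ is $j$-quiet:*
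$$A_h(a,b]\lesssim\sqrt j+\frac{(b-a)j}{n\sqrt h}\qquad\text{for }Hj^2\le h\le n/H. \tag{B.5}$$
*In particular,*
$$V(a,b]\lesssim\sqrt H\,j^{3/2}\qquad\text{if }b-a\le n\sqrt j. \tag{B.6}$$

**Proof.** Fix integers $a,b,j,h$. Let $\tau$ be the largest $t\le b\wedge\tau^*$ for which $(a-Nn,t]$ is $j$-quiet, and work on $\{\tau\ge a\}$. Put $I_t=(t,t+h]$ and $q_t=\sqrt{Q(I_t\cap(a,\tau])}$. A block containing $t$ is covered by $I_{t-h}\cup I_t$, so
$$A_h(a,\tau]\le\frac2h\sum_tq_t .$$
The terms with $t<a$ contribute $\lesssim\sqrt j$.

For $a\le t<\tau$, apply Lemma 2(a) at time $t$ with target $F(I_t)$. If $t+h<\tau$, then (B.2) and (B.4) give
$$|M(I_t)-F(I_t)|\lesssim j|u_{t+h+1}|+|\mu|Q(I_t)+\rho(I_t)+j\sqrt h/n .$$
There are at most $h$ other values of $t$, and for each of them $|M(t,\tau]-F(I_t)|\lesssim\sqrt j$.

By (B.3), $\rho(a,\tau]\lesssim\sqrt j+n^{-1/2}V(a,\tau]$. Summing over $t$ and using Lemma 6, we obtain
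$$\mathbb E_aA_h(a,\tau]\lesssim\sqrt j+\frac{(b-a)j}{n\sqrt h}+\Big(\frac jh+\frac1{\sqrt n}\Big)\mathbb E_aV(a,\tau].$$
The last term is at most $2H^{-1/2}\mathbb E_aA_h(a,\tau]$ and can be absorbed on the left.

The resulting bound holds from every later starting time as well. So (A.3) and a union bound over $a,b,j,h$ prove (B.5). Taking $h=Hj^2$ gives (B.6). ■

Let $\mathcal G$ be the event on which (A.5), (A.6), and Lemma 7 hold. In the next two lemmas, $R^{20}\le j\le j^*/R$, and $a$ is a grid point in $[4Nn,(\Lambda-R^7)n]$.

Call $a$ *$j$-ready* if $a\le\tau^*$ and $(a-3Nn,a]$ is $j$-quiet. Call it a *$j$-onset* if, in addition, $Q(a,a+\nu]>j/2$. Let $\mathcal D_a$ be the event that $Q(a,a+2\nu]>j$ and that
$$|d_t|\ge j^{3/2}/n$$
throughout some subinterval of $(a,a+n]$ of length $n/R$.

**Lemma 8 (a burst can shift the mean)** *If $B\in\mathcal F_a$ and $a$ is $j$-ready on $B$, then*
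$$\mathbb P\{B,\ a\text{ is a }j\text{-onset}\}\le H^3\,\mathbb P(B\cap\mathcal D_a)+\Lambda^{-3}.$$

**Proof.** Put $\lambda=\sqrt j$, $\lambda_1=H\lambda$, $\lambda_2=H^2\lambda$, and $j'=H^5j$. Write $M_t=M(a,t]$ and $Q_t=Q(a,t]$. Let $\tau$ be the largest $t\le a+n$ with $Q_t\le j'$.

On $B\cap\mathcal G$ we have $\tau\le\tau^*$. For $a\le t\le\tau$, (B.6) and Lemma 1 give
$$U_t\lesssim\sqrt H(j+Q_t)^{3/2},\qquad \tfrac12Q_t-j\le J_t\lesssim j+Q_t . \tag{B.7}$$
The lower bound uses $J_t\ge Q_t/2-CU_t^2/n$ and (B.1). Also $|\mu|\sqrt{Q_t}\le R^{-1/3}$ and $|F(a,t]|\lesssim\lambda$. Lemma 5 therefore gives
$$|S_t-M_t-\mu Q_t+F(a,t]|\le\lambda\Lambda^{-4},\qquad|S_t-M_t|\lesssim\lambda . \tag{B.8}$$

**Step 1: Start a large excursion.** Let $T_1$ be the first time at which $|M_t|\ge\lambda_1$. On $\mathcal G$, (A.6) gives $Q_t\lesssim\lambda_1^2$ for $t\le T_1\wedge(a+n)$. Hence $\tau\ge T_1\wedge(a+n)$.

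For $b\in(a+\nu,a+2\nu]$, put $T=b\wedge T_1\wedge\tau$. Apply Lemma 2(a) with target $F(a,b]$, and use (B.8) on $\{b<T_1\}$. This gives
$$\mathbb E[\sqrt{Q_T};B]\lesssim\lambda_1\mathbb P\{B,\,T_1\le b\}+\mathbb E[|S_b|;B,\mathcal G,b<T_1]+R^{-1/3}\mathbb E[\sqrt{Q_T};B]+\lambda\Lambda^{-4}.$$
The third term on the right can be absorbed. By (B.4) and Cauchy–Schwarz, the average of the second over $b$ is $\lesssim(j')^{3/2}/\sqrt n\le\lambda\Lambda^{-4}$. If $a$ is an onset and $\mathcal G$ holds, then $Q_T\ge j/2$; when $T=T_1$, this follows from (A.5). Hence
$$\mathbb P\{B,\ a\text{ is a }j\text{-onset}\}\lesssim H\,\mathbb P\{B,\,T_1\le a+2\nu\}+\Lambda^{-4}. \tag{B.9}$$

**Step 2: Let the excursion grow and return.** Let $T_2$ be the first time after $T_1$ at which $|M_t|\notin(\lambda_1/2,\lambda_2)$. Let $T_3$ be the first time from $T_2$ on at which $|M_t|\notin(\lambda_1/2,4\lambda_2)$. These times are finite, because $M$ has increments at most $CL$ and $Q_t\to\infty$ by Lemma 1(c).

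The sign of $M$ does not change on $[T_1,T_3]$. By optional stopping, given $\mathcal F_{T_1}$, the event
$$\{|M_{T_2}|\ge\lambda_2,\ |M_{T_3}|\le\lambda_1/2\}$$
has probability at least $1/(8H)$. Let $\mathcal H$ be its intersection with $B\cap\{T_1\le a+2\nu\}$.

Work on $\mathcal H\cap\mathcal G$. By (A.6), $Q_t\lesssim\lambda_2^2$ through time $T_3\wedge(a+n)$, so this time is at most $\tau$. From $T_1$ to this time, (A.5) and (B.7) give $J_t\ge\underline J$. By (B.8), $S_t$ has the sign of $M_t$ and magnitude at least $\lambda_1/5$. So by (A1), the $u_{t+1}$ have a common sign and magnitude $\gtrsim\lambda_1/j'$. The bound on $Q_t$ now forces
$$T_3-T_1\le H^{14}j^2\le n/R .$$

On $[T_2,T_3]$ we have $J_t\gtrsim\lambda_2^2$, and thus $|u_{t+1}|\lesssim1/\lambda_2$. Also $Q(T_2,T_3]\gtrsim\lambda_2^2$ by (A.5). It follows that
$$\Big|\sum_{s\in(T_1,T_3]}u_s\Big|\gtrsim\lambda_2^3 . \tag{B.10}$$

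**Step 3: Bound the subsequent movement.** Let $T_4$ be the largest $t\le T_3+n/R$ with $Q(T_3,t]\le\lambda_2^2$. On $\mathcal H\cap\mathcal G$ we have $T_4\le\tau$. For $T_3\le t\le T_4$, we also have $\lambda_2^2\lesssim J_t\lesssim\lambda_2^2$ and $|S_t|\lesssim\lambda_2$. Thus (A1) gives
$$u_{t+1}=k_{t+1}S_t,\qquad k_{t+1}\in[k_-,k_+],\qquad k_\pm=L^{\pm C}\lambda_2^{-2}.$$
So $S$ obeys the recursion of Lemma 3, with $f_t=S_t-S_{t-1}-u_t\epsilon_t$ and a block length satisfying $\lambda_2^4\lesssim h\lesssim\lambda_2^4$.

By (B.2), the blocks up to $T_4$ satisfy
$$\sum_i\omega_i\lesssim|\mu|\lambda_2^2+A_h(a-n,a]+\frac{n}{R\sqrt h}\Big(\max_{T_3\le t\le T_4}|d_t|+\frac{j'}n\Big)+\rho(a,T_4]+1\lesssim\lambda .$$
Here we used (B.5) at level $j$, together with $n|d_t|\le CU_t\lesssim\sqrt H\lambda_2^3$. Therefore $|S_{T_3}|+\sum_i\omega_i\le\lambda_1$.

To apply Lemma 3 without conditioning on $\mathcal G$, modify the recursion as follows. Replace $k_t$ by $k_-$ whenever it is undefined or out of range. Set $f_t=0$ after $T_4\wedge\tau^*$, and from the first time the running value of $|S_{T_3}|+\sum_i\omega_i$ would exceed $\lambda_1$. Start from zero if $T_3>\tau^*$ or $|S_{T_3}|>\lambda_1$. These changes preserve the measurability required by the lemma, and they have no effect through $T_4$ on $\mathcal H\cap\mathcal G$.

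Lemma 3 shows that, on a subset of $\mathcal H\cap\mathcal G$ whose probability is at least $\mathbb P(\mathcal H)/2$ minus a negligible amount,
$$V(T_3,T_4+1]\lesssim\lambda_2^2\lambda_1,\qquad Q(T_3,T_4+1]\lesssim\lambda_1^2 . \tag{B.11}$$
The second bound forces $T_4=T_3+n/R$.

**Step 4: Compute the shift.** On this subset, for $t\in(T_3,T_4]$, (A.1) gives
$$nd_t=\sum_{s\in(T_1,t]}(u_s-u_{s-n}+d_{s-1})+n(\bar x_{T_1}-\bar x_{t-n}).$$
By (B.10) and (B.11), the sum of the $u_s$ has magnitude $\gtrsim\lambda_2^3$. The terms $u_{s-n}$ and the last term contribute at most $CU_{T_1}\lesssim\sqrt H\lambda_1^3$. The terms $d_{s-1}$ contribute $\lesssim\sqrt H\lambda_2^3/R$, since $t-T_1\le2n/R$. Hence $n|d_t|\gtrsim\lambda_2^3$, and so $n|d_t|\ge j^{3/2}$.

Also $Q(a,a+2\nu]\ge Q_{T_1}>j$, so $\mathcal D_a$ occurs. Combining the probabilities from Steps 2 and 3 with (B.9) proves the lemma. ■

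**Lemma 9 (a shift forces a larger burst)** *Outside a negligible event, if $a$ is $j$-ready and $\mathcal D_a$ occurs, then $(a,a+R^7n]$ is not $Rj$-quiet.*

**Proof.** Work on $\mathcal G$ and suppose that the interval is $Rj$-quiet. It then ends by time $\tau^*$. Put
$$m=R^6,\qquad\bar\jmath=Rj,\qquad h=mH\bar\jmath^{\,2},\qquad d^*=j^{3/2}/n,\qquad I_t=(t,t+h].$$
On $(a-2Nn,a+(m+2)n]$, Lemma 7 gives
$$A_h\lesssim\sqrt{\bar\jmath},\qquad V\lesssim\sqrt H\,\bar\jmath^{\,3/2}. \tag{B.12}$$

**Step 1: Iterate the echo identity.** Let $r_t=X(I_t)-X(I_t-n)+d_tG(I_t-n)$. By (B.2),
$$|r_t|\lesssim|S_t|+|S_{t+h}|+\rho(I_t)+\bar\jmath\sqrt h/n .$$
Sum over $t\in(a-n,a+mn]$, and use (B.3), (B.4), (B.12), and Lemma 1(b). This gives
$$\sum_t|r_t|\lesssim H\bar\jmath^{\,5/2}+m\bar\jmath\sqrt h,\qquad\sum_t|X(I_t)|\lesssim h\sqrt{\bar\jmath},\qquad\sum_t|d_t-d_{t-1}|\lesssim\sqrt HR^{3/2}d^* .$$
In particular, some $k\in[0,m)$ satisfies $\sum_{t\in(a,a+n]}|X(I_t+kn)|\lesssim h\sqrt{\bar\jmath}/m=H\bar\jmath^{\,5/2}$.

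For this $k$, telescoping gives
$$\Delta_t:=X(I_t-2n)-\sum_{i=-1}^kd_{t+in}\,G\big(I_t+(i-1)n\big)=X(I_t+kn)-\sum_{i=-1}^kr_{t+in}.$$
Since $j\ge R^{20}$, the preceding bounds imply
$$\sum_{t\in(a,a+n]}|\Delta_t|\lesssim\sqrt H\,R^{-3/2}\,nd^*\sqrt h . \tag{B.13}$$

**Step 2: Freeze the coefficients.** Split the interval supplied by $\mathcal D_a$ into $R^2$ equal pieces. Each has length $qh$, where $q=n/(R^3h)\ge\Lambda$. By (B.13) and the bound on the variation of $d$, some piece has both of the following properties:

- the average of $|\Delta_t|$ over it is $\lesssim\sqrt{H/R}\,d^*\sqrt h$;
- the variations of $t\mapsto d_{t+in}$ over it, summed over $-1\le i\le k$, are $\lesssim\sqrt{H/R}\,d^*$.

Choose points $t_l=t_1+(l-1)h$, $1\le l\le q$, in that piece, on which the average of $|\Delta_t|$ obeys the same bound. Let $c_i$ be $d_{t_1+in}$ rounded to a multiple of $n^{-2}$. Then $|c_0|\ge d^*/2$, and (A.5) gives
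$$\frac1q\sum_{l=1}^q\Big|X(I_{t_l}-2n)-\sum_{i=-1}^kc_i\,G\big(I_{t_l}+(i-1)n\big)\Big|\le R^{-1/3}d^*\sqrt h . \tag{B.14}$$

**Step 3: Show that (B.14) is negligible.** Fix deterministic $t_1$, $k$, and $(c_i)$ with $|c_0|\ge d^*/2$. The terms $X(I_{t_l}-2n)$ and those with $i=-1$ are $\mathcal F_{t_1-n}$-measurable. The sums over $i\ge0$ use disjoint sets of later noise variables for different $l$, and each has variance at least $c(d^*)^2h$.

If $Y$ is one of these sums and $y$ is a constant, then $\mathbb E(Y-y)^4\le C(\mathbb E(Y-y)^2)^2$. By the Paley–Zygmund inequality, each absolute value in (B.14) exceeds $cd^*\sqrt h$ with conditional probability at least $c$. These events are conditionally independent over $l$. So (B.14) has probability at most $e^{-c\Lambda}$.

There are at most $n^{Cm}$ choices of $t_1$, $k$, and $(c_i)$, and $mL=o(\Lambda)$. A union bound completes the proof. ■

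**Proof of Proposition 1 when $\delta\le\delta_0$.** By (B.5) with $h=\Lambda^2(j^*)^2$, on $\mathcal G$ we have
$$A_h(Nn,\tau^*]\lesssim\sqrt{j^*}. \tag{B.15}$$
By Lemma 1(c), the left side is $\gtrsim\Lambda$ on $\{\tau^*=\Lambda n\}$. Thus $\pi$ is negligible if $j^*\le R^{21}$, and we may assume that $j^*>R^{21}$.

Call a cell *large* if it starts at a grid point in $[Nn,\tau^*]$ and has $Q>j^*/(2R)$. By (B.15), the expected number of large cells is $\lesssim\sqrt R$. Choose at least $\Lambda/(2R^{12})$ disjoint intervals of length $R^{12}n$ in $(4Nn,\Lambda n]$, and call them *trials*. Fix one trial.

**Step 1: Find a first onset.** We claim that, on $\mathcal G\cap\{\tau^*=\Lambda n\}$, the first $2R^{11}n$ periods of the trial contain a $j$-onset for some power of two $j\in[R^{20},j^*]$.

For a grid point $a$, let $j(a)$ be the least such power for which $a$ is $j(a)$-ready. If there is no onset, then $Q(a,a+\nu]\le j(a)/2$ at each grid point. So $j(a)$ is nonincreasing, and it halves every $3Nn+\nu$ periods until it equals $R^{20}$. It then stays there for more than $R^{11}n$ periods. On that stretch, with $h=\Lambda^2R^{40}$, (B.5) gives $A_h\lesssim R^{10}$, whereas Lemma 1(c) gives $A_h\gtrsim R^{11}$. This contradiction proves the claim.

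There are fewer than $L$ possible levels. So for some deterministic $j$, such an onset has probability at least $\pi/L$, up to a negligible error.

**Step 2: Raise the level.** Let $p_i$ be the probability of an $R^ij$-onset within the first $(2R^{11}+iR^7)n$ periods of the trial. Suppose that $R^{i+1}j\le j^*$.

At each grid point $a$ in this range, apply Lemma 8 at level $R^ij$. Take $B_a$ to be the event that $a$ is ready and the trial has no earlier onset at this level. On $B_a\cap\mathcal D_a\cap\mathcal G$, the first such onset is $a$ or $a+\nu$. Hence at most two of these events occur on any path.

By Lemma 9, outside a negligible event each of them is followed within $R^7n$ periods by a cell with $Q>R^{i+1}j$. The start of the first such cell is an $R^{i+1}j$-onset. Summing over $a$ gives
$$p_i\le2H^3p_{i+1}+\Lambda^{-2}.$$

**Step 3: Sum over trials.** After at most $\sqrt L$ steps the level exceeds $j^*/R$. Therefore
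$$\pi/L\le H^{4\sqrt L}\big(\mathbb P\{\text{a large cell starts in the trial}\}+\Lambda^{-2}\big).$$
Summing over trials yields $\pi\lesssim H^{4\sqrt L}R^{13}/\Lambda$, and so $\pi\to0$. ■

### B.3 The case $\delta>\delta_0$

In this case the control may be held at the boundary, so only the one-sided bound in (B.4) is available. We have $j^*\lesssim1$, and $|\mu|\ge c$ by (A2). By symmetry, assume that $\mu>0$. Let $I^*=(Nn,\tau^*]$, which may be empty. By quietness and (B.3), $Q(I^*)+\rho(I^*)\lesssim\Lambda$. We will show that
$$\mathbb EV(I^*)\lesssim\Lambda\sqrt n/H. \tag{B.16}$$

**Step 1: Remove small and large steps.** Call $t\in I^*$ *moderate* if $H^{-1}\le\sqrt n|u_t|\le H$. Smaller steps contribute at most $\Lambda\sqrt n/H$ to $V(I^*)$. Larger steps contribute at most $\sqrt n\,Q(I^*)/H$.

**Step 2: Bound the unblocked moderate steps.** Call $t$ *blocked* if $u_t\le-\kappa(\bar x_{t-1}-x_{\min})$. At an unblocked moderate time, (A1) gives $|S_{t-1}|\lesssim H/\sqrt n$.

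Divide the periods after $Nn$ into blocks of length $h=\Lambda$, and put $q=H^3h/n$. The blocks whose intersection with $I^*$ has $Q+\rho>q$ contain $\lesssim\Lambda n/H^3$ periods in total. In any other block $(b,b+h]$, (B.2) shows that an unblocked moderate time satisfies
$$|M(b,t-1]-F(b,t-1]|\le H^2/\sqrt n .$$

Apply Lemma 2(b), stopping before $Q(b,\cdot\,]$ exceeds $q$, with $\gamma_1=1/(H\sqrt n)$ and $\gamma_2=H^2/\sqrt n$. By Cauchy–Schwarz, the expected number of these times in the block is $\lesssim H^3h^{3/4}\le h/H^3$.

Let $V'$ be the sum of $|u_t|$ over all times in $I^*$ other than the blocked moderate ones. We have shown that $\mathbb EV'\lesssim\Lambda\sqrt n/H$.

**Step 3: Bound the blocked moderate steps.** Define
$$\Xi_t=\sum_{i=0}^{n-1}(1-i/n)(x_{t-i}-x_{\min}).$$
Then $\Xi_t-\Xi_{t-1}=u_t$ and $0\le\Xi_t\le n(\bar x_t-x_{\min})$. If $t'$ is the first blocked moderate time, then
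$$\sum_{t=t'}^{\tau^*}u_t\ge-\Xi_{t'-1}\ge-H\sqrt n/\kappa .$$
Blocked moderate steps are negative, so their total size is at most $V'+H\sqrt n/\kappa$. This proves (B.16).

Lemma 6 now gives $\mathbb EQ(I^*)\lesssim\Lambda/H$. By Lemma 1(c), $Q(I^*)\gtrsim\Lambda$ on $\{\tau^*=\Lambda n\}$. Thus $\pi\lesssim1/H$, which completes the proof of Proposition 1. ■

## Appendix C: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The initial controls are arbitrary, so we may shift time to place $I$ within the first $n^2$ periods. We use (A.7), and Proposition 1 with $K=C_1+1$. The *dispersion* of two consecutive cells is the sum of squared deviations of their controls from their common mean.

**Step 1: Relate dispersion to accuracy.** Suppose that a pair of cells has dispersion $z$. Every control in the next cell is computed from a window containing the pair. By (A.7), each of these controls satisfies
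$$(x_t-x^*)^2\le L^{C_1}/z. \tag{C.1}$$

Conversely, suppose that all pairs within $2n$ periods of a cell have dispersion at most $z$. By Cauchy–Schwarz, the neighboring cell means, and the window means used in that cell, differ by at most $C\sqrt{z/n}$. The cell therefore has $Q\le Cz$.

**Step 2: Show that dispersion recurs.** We claim that, outside a negligible event, every stretch of $\Lambda^2n$ periods contains a pair of dispersion at least $\sqrt n/\Lambda^{20}$.

Choose $\lfloor\Lambda/2\rfloor$ grid points $t_0$, at least $\Lambda n$ apart, such that each $(t_0-(N+4)n,\,t_0+(\Lambda+4)n]$ lies in the stretch. By Proposition 1, the probability that the quietness event holds at all of them is at most $2^{-\lfloor\Lambda/2\rfloor}$. Take a point $t_0$ at which it fails, with its associated $\delta$.

By Step 1, some pair has dispersion at least $cL^{C_1+1}/\delta^2$. The next cell lies in the stretch, and by (C.1) its mean is within $C\delta/\sqrt L$ of $x^*$.

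Suppose that the claim fails. Then $\bar x_{t_0}$ and all cell means in the stretch lie within $C\Lambda^2\cdot\Lambda^{-10}n^{-1/4}$ of each other. This implies $|\bar x_{t_0}-x^*|<\delta$, so $\delta=\Lambda^{10}n^{-1/4}$. But then the pair just found has dispersion greater than $\sqrt n/\Lambda^{20}$, a contradiction.

The dispersion of a pair is at most its regret, and at most the value of $J$ at its end. The claim therefore proves both lower bounds in the theorem.

**Step 3: Bound the growth of the error.** For consecutive cells $\mathcal C,\mathcal C'$, we show that
$$\sqrt{D(\mathcal C')}\le\sqrt{D(\mathcal C)}+L^Cn^{1/4}. \tag{C.2}$$
Let $t$ be the last period of $\mathcal C'$ with $J_t<\sqrt n$. By (A.7), the part of $\mathcal C'$ after $t$ has regret $\lesssim\sqrt n$. If there is no such $t$, the same holds for the whole cell.

Otherwise, $W_t$ contains $\mathcal C$ and the part of $\mathcal C'$ through $t$. The triangle inequality gives $\sqrt\nu\,|\bar x_t-x^*|\le\sqrt{D(\mathcal C)}+n^{1/4}$. A second application bounds $\sqrt D$ on that part of $\mathcal C'$ by $\sqrt{D(\mathcal C)}+2n^{1/4}$. This proves (C.2). The argument requires only $n/2\le w_t\le n$.

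**Step 4: Combine the bounds.** By Step 2 and (C.1), each cell after time $2\Lambda^2n$ is preceded, within $C\Lambda^2$ cells, by one with $\sqrt D\lesssim\Lambda^{10}n^{1/4}$. By (C.2), each such cell satisfies
$$D(\mathcal C)\le\Lambda^{21}\sqrt n . \tag{C.3}$$
Since $J_t\le D(W_t)$, both upper bounds follow. ■

**Proof of Theorem 2.** Consider the epoch $[2^k,2^{k+1})$ for large $k$, and put $n=n_k$. Under either schedule, $n/2\le n_{k-1}\le n$ and $2^k\ge20\Lambda^2n$. Thus $w_t\in[n/2,n]$ throughout the epoch, and $w_t=n$ after its first $n$ periods.

After the first $3\Lambda^2n$ periods of the epoch, Step 2 above and (C.3) apply, for any placement of the grid. For the earlier periods, start from the last $\nu$ periods of the preceding epoch. By (C.3) for that epoch, their regret is at most $C\Lambda^{21}\sqrt n$. Applying (C.2) at most $C\Lambda^2$ times extends this bound, with a larger constant, to every remaining cell.

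The length of the epoch is at most a fixed power of $n$. So a union bound shows that, outside a negligible event,
$$\Lambda^{-23}\,\frac{2^k}{\sqrt{n_k}}\le D\big([2^k,2^{k+1})\big)\le\Lambda^{23}\,\frac{2^k}{\sqrt{n_k}} . \tag{C.4}$$
The failure probabilities are eventually below $4^{-k}$. They therefore contribute a bounded amount to the expected regret. By the Borel–Cantelli lemma, (C.4) holds almost surely for all large $k$.

Summing over epochs proves (ii) and the almost-sure statement in (i). Under the schedule in (i), the right side of (C.4) is at most $2^{k/2}\Gamma(2^k)^{1/2}\Lambda^{23}\le2^{k/2}\Gamma(2^k)$. This gives the bound on expected regret. ■
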